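# A dimension-free law for the vulnerability of retrieval in log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who wants a dataset point to be retrieved must move it toward the query. The relative size of this move is known to follow a transformed Beta law when the dataset size $n$ tends to infinity in fixed dimension, a regime that high dimensional datasets never reach. We prove this law at finite $n$, for every log-concave distribution and most queries. The error depends only on an effective number of directions, and not on the dimension $d$. We also determine the index of the law, up to absolute constants, from the covariance spectrum and $\log n$. When $\log n\le d$, it is of order $\sqrt{d\log n}$ for white data and of order $\log n$ for summable power-law spectra. Moving the query instead of the dataset point has the same cost up to constants.

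## 1 Introduction

Nearest neighbor (NN) search decides which image, document or training example a system gets to see. Its security depends on how far an attacker must move a vector to change a ranking.

Amsaleg et al. [2021] related this cost to the Local Intrinsic Dimension (LID) $\ell$ at the query. Furon [2020] then found its distribution. As $n\to\infty$, the relative perturbation that turns the $k_x$-th neighbor into the $k_t$-th converges in law to $1-B^{1/\ell}$, with $B\sim Beta(k_t,k_x-k_t)$.

This limit does not account for the experiments that support it. For a continuous positive density on $\mathbb R^d$, the limiting index is $d$, and the limit describes neighborhoods so small that the density is constant on them. This typically takes a number of points exponential in $d$. Yet Furon finds a close fit with 50,000 points in dimension 2048, using an estimated index far below $d$. Two questions follow. Why does the law hold so far from its asymptotic regime? What sets the index, and hence the vulnerability?

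We answer both for all log-concave distributions. These include Gaussians and uniform laws on convex bodies. No independence of coordinates, symmetry, smoothness or bound on the condition number is assumed.

Section 3 defines two numbers $\ell_*$ and $m$ from the covariance eigenvalues and $n/k_x$. Section 4 shows that, for fixed ranks, the Beta law holds within $O(\sqrt{\log m/m})$ in total variation, with an index of order $\ell_*$. Section 5 computes these numbers for several spectra. It also shows that the law can fail when $m$ stays bounded, even if $n$, $d$ and $\ell_*$ all diverge. Section 6 treats attacks on the query.

## 2 Related Work

### 2.1 Experimental Evidence

Furon [2020] tests the Beta law on six datasets and notes that the measured indices have little relation to the ambient dimension. Pope et al. [2021] measure intrinsic dimensions of a few tens on image collections of very different resolutions. Such estimates are known to depend on the sample size [Eckmann and Ruelle, 1992; Facco et al., 2017]. Ong et al. [2026] correct for this by calibrating on Gaussian simulations. Capelli [2026] studies how the estimates approach their large-sample limit.

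### 2.2 Theoretical Evidence

The Beta law is exact for a homogeneous Poisson process, and several dimension estimators are built on it [Levina and Bickel, 2004; Facco et al., 2017; Denti et al., 2021]. Penrose and Yukich [2013] and Ong et al. [2026] prove limit theorems for such estimators on manifolds. Like Furon [2020], they fix the distribution and let $n$ grow.

In growing dimension, Beyer et al. [1999] give conditions under which distance ratios tend to one. Probabilities of randomly centered balls have been studied for product and stationary sources [Dembo and Kontoyiannis, 2002] and for Gaussian measures [Dereich and Lifshits, 2005]. For log-concave laws, Brazitikos [2026] and Brazitikos and Milman [2026] bound small ball probabilities by means of Gaussian tilts, which we also use.

Small ball estimates control the logarithm of the mass of a ball up to a constant factor. The Beta law needs more: the ratio of the masses of two nearby balls must be known up to a factor $1+o(1)$. We know of no earlier result of this kind for general log-concave laws. Our proof uses two recent theorems, due to Klartag and Lehec [2025] and to Letwin [2026]. Both are stated in Appendix A.

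## 3 Problem Statement

### 3.1 The Relative Amount of Perturbation

Let $R_1\le\dots\le R_n$ be the Euclidean distances from a query $q$ to $n$ dataset points. Fix ranks $1\le k_t<k_x<n$ and write $k=k_x$. Bringing the $k$-th neighbor to rank $k_t$ requires a move of length $R_k-R_{k_t}$. The relative amount of perturbation is
$$\Delta_n=1-R_{k_t}/R_k .$$

### 3.2 Statistical Model

**Assumption 3.1.** The query and the dataset points are independent, with a common law $\mu$ that has a log-concave density on $\mathbb R^d$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the covariance $\Sigma$ of $\mu$. Put $u=\log(n/k)$, and define $\beta_*>0$ by
$$\frac14\sum_i\log(1+\beta_*^2\lambda_i^2)=u. \tag{1}$$
Then set
$$\ell_*=\sum_i\min(\beta_*\lambda_i,1),\qquad m=\sum_i\min(\beta_*\lambda_i,1)^2,\qquad \varepsilon=\sqrt{\frac{\log m}{m}}. \tag{2}$$
One can read $1/\beta_*$ as the smallest variance that the dataset resolves, and $m$ as an effective number of resolved directions. The definitions give
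$$m\le\min(d,6u),\qquad m\le\ell_*\le\sqrt{dm}. \tag{3}$$

Let $F(r)=\mu(\mathbb B(q,r))$ be the c.d.f. of the distance to $q$. For a *depth* $t>0$, let $r(t)$ be the radius at which $F=e^{-t}$. Following Houle [2017], the local index at this depth is
$$\ell_q(t)=\frac{rF'(r)}{F(r)}\bigg|_{r=r(t)},$$
where $F'$ is the right derivative. Since $F$ is log-concave, $r(t)$ is locally Lipschitz, and
$$\log\frac{r(t)}{r(t')}=\int_t^{t'}\frac{ds}{\ell_q(s)}. \tag{4}$$
We write $\ell=\ell_q(u)$ for the index at the depth of the $k$-th neighbor.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The results of Sections 4 and 6 assume that $m$ exceeds an absolute constant.

## 4 Statistics of the Relative Perturbation

### 4.1 The Distance Distribution at Finite $n$

Earlier work assumes that $F$ behaves like a power near $r=0$. We prove that it behaves like a power at the distances where the neighbors lie.

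**Theorem 4.1.** Under Assumption 3.1, there is a set $\mathcal Q$ with $\mu(\mathcal Q)\ge1-C/m$ such that, for all $q\in\mathcal Q$ and $|t-u|\le m/20$,
$$\ell_q(t)\asymp\ell_*,\qquad r(t)^2\asymp\ell_*/\beta_*, \tag{5}$$
$$\left|\log\frac{\ell_q(t)}{\ell}\right|\le C\left(\varepsilon+\frac{|t-u|}{m}\right). \tag{6}$$

*Proof.* See Appendices A to C. ∎

The main difficulty is (6). The function $\log F$ is concave, but it could have a corner at depth $u$. A corner would make $|x-q|^2$ nearly constant under a tilted law proportional to $e^{-\beta|x-q|^2/2}\mu(dx)$. That law would then lie close to a sphere centered at $q$. Lemma B.3 shows that this cannot persist as $q$ varies, because the center of the sphere cannot follow the query. A concentration argument then excludes corners for most queries.

### 4.2 The Law of $\Delta_n$

The following is the main result of the paper.

**Theorem 4.2.** Suppose that Assumption 3.1 holds and $\log k\le m/40$. Condition on any query $q\in\mathcal Q$, so that $\ell\asymp\ell_*$.

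(i) There is a variable $B\sim Beta(k_t,k_x-k_t)$ such that, with probability at least $1-2/m$,
$$\Delta_n=1-B^{(1+\eta)/\ell},\qquad |\eta|\le C\left(\varepsilon+\frac{\log k}{m}\right).$$

(ii) The vector $\big((R_i/R_k)^\ell\big)_{i<k}$ is within $C\varepsilon\sqrt k$, in total variation, of the order statistics of $k-1$ independent uniform variables. In particular,
$$d_{TV}\big(\Delta_n,\;1-B^{1/\ell}\big)\le C\sqrt{\frac{k\log m}{m}}.$$

*Proof.* (i) The variables $U_i=F(R_i)$ are the order statistics of $n$ uniform variables, so $B=U_{k_t}/U_k$ has the stated law. A union bound and Markov's inequality give
$$\frac1{nm}\le U_1\le U_k\le\frac{km}{n} \tag{7}$$
with probability at least $1-2/m$. On this event the depths $t_i=-\log U_i$, $i\le k$, satisfy $|t_i-u|\le\log(km)\le m/20$. Equations (4) and (6) then give $\log(R_k/R_{k_t})=(1+\eta)\log(1/B)/\ell$.

(ii) We may assume $k\le m$, since otherwise the bound is trivial. Condition on $R_k$. By (7), $|t_k-u|\le2\log m$ except with probability $2/m$. Taken in random order, the $k-1$ closer points have depths $t_k+E_i$, where the $E_i$ are independent standard exponential variables. By (4), their values of $\ell\log(R_k/R)$ are $\phi(E_i)$, where
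$$\phi(y)=\int_0^y\frac{\ell}{\ell_q(t_k+s)}\,ds .$$

The map $\phi$ is an increasing bijection of $[0,\infty)$. Comparing $\phi(E_i)$ with an exponential variable therefore amounts to comparing the densities $p_0(y)=e^{-y}$ and $p_1=\phi'e^{-\phi}$. Put $y_0=4\log m$. By (6), $|\phi'-1|\le C\varepsilon$ on $[0,y_0]$. Hence
$$\int(\sqrt{p_0}-\sqrt{p_1})^2\le C\varepsilon^2\int_0^{y_0}(1+y)^2e^{-y}\,dy+e^{-y_0}+e^{-\phi(y_0)}\le C\varepsilon^2 .$$
This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. ∎

### 4.3 Order of Magnitude and Estimation

On the event (7) we have $\log(1/B)\le\log(km^2)\le\ell_*$. Part (i) therefore gives
$$\Delta_n\asymp\frac{\log(1/B)}{\ell_*}. \tag{8}$$
Thus two log-concave laws with the same covariance spectrum are equally vulnerable, up to absolute constants.

Part (ii) also identifies what is measured in practice. For the Hill estimator $\hat\ell=\big(k^{-1}\sum_{i\le k}\log(R_k/R_i)\big)^{-1}$, the law of $k\ell/\hat\ell$ is within $C\varepsilon\sqrt k$ of $Gamma(k-1,1)$. So this estimator targets $\ell\asymp\ell_*$, whereas the limiting LID of $\mu$ is $d$.

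## 5 Examples

### 5.1 Some Covariance Spectra

**Proposition 5.1.** Let $\lambda_i=i^{-\alpha}$ and $1\le u\le d$. In each case below $m\asymp u$. The constants here may depend on $\alpha$.

| Decay | Order of $\ell_*$ |
|---|---|
| $0\le\alpha<1/2$ | $\sqrt{du}$ |
| $1/2<\alpha<1$ | $d^{1-\alpha}u^\alpha$ |
| $\alpha=1$ | $u\log(ed/u)$ |
| $\alpha>1$ | $u$ |

For $\alpha=0$ and $u\ge d$, we have $\ell_*=m=d$.

*Proof.* For $\alpha=0$, (1) gives $\beta_*^2=e^{4u/d}-1$, and the claims follow. For $\alpha>0$, write $\beta_*=p^\alpha$. The condition $u\le d$ forces $p\le Cd$.

If $\alpha<1/2$, each sum in (1) and (2) has the order of its part over $i\ge d/2$. So $u\asymp m\asymp d(p/d)^{2\alpha}$ and $\ell_*\asymp d(p/d)^\alpha$.

If $\alpha>1/2$, then $u\ge1$ forces $p\ge c$. Comparison with integrals gives $u\asymp m\asymp p$ and $\ell_*\asymp p+p^\alpha\sum_{p<i\le d}i^{-\alpha}$. ∎

For fixed ranks, a summable power law gives a perturbation of order $1/\log n$, however large $d$ is. Whitening the same data lowers it to order $1/\sqrt{d\log n}$. By (3), no spectrum has an index of larger order than white data. The same inequalities show that $\ell_*\asymp d$ requires $\log n\ge cd$.

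### 5.2 A Case of Failure

The condition that $m$ be large cannot be replaced by the same condition on $n$, $d$ or $\ell_*$.

**Proposition 5.2.** Let $\mu$ be the product of the uniform law on $[0,n]$ and $N(0,n^{-2/3}I_n)$, and let $(k_t,k_x)=(1,2)$. As $n\to\infty$, we have $m\to1$ and $\ell_*\sim3n^{1/3}$. For a set of queries of probability tending to one, the law of $\Delta_n$ stays bounded away, in total variation, from the laws of $1-B^{1/\ell'}$ for all $\ell'>0$.

*Proof.* Equation (1) gives $\beta_*\to3$, which yields $m$ and $\ell_*$. By chi-square concentration, the Gaussian coordinates contribute $2n^{1/3}+o(1)$ to all $n$ squared distances, with probability tending to one. Seen from the query, the first coordinates converge to a Poisson process of unit rate on the line. Hence, for a set of queries of probability tending to one,
$$16\,n^{1/3}\log(R_2/R_1)\ \Longrightarrow\ (E_1+E_2)^2-E_1^2,$$
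where $E_1,E_2$ are independent standard exponential variables.

The Beta law would make $\log(R_2/R_1)$ exponential. The limit above has tail at least $e^{-\sqrt y}$, so it is not a limit of exponential laws. ∎

## 6 Discussion

An attacker often controls only the query. Moving it changes all distances at once, so the cost depends on the directions of the neighbors as well as on $F$. Let $x$ be the $k$-th neighbor. Let $\Delta_n'$ be the infimum of $|q'-q|/R_k$ over all $q'$ such that fewer than $k_t$ dataset points are strictly closer to $q'$ than $x$ is.

**Proposition 6.1.** Under the assumptions of Theorem 4.2, with probability at least $1-C/m$,
$$\Delta_n/2\le\Delta_n'\le C\Delta_n .$$

*Proof.* At an admissible $q'$, one of the first $k_t$ neighbors of $q$ is at least as far away as $x$. The triangle inequality gives $2|q'-q|\ge R_k-R_{k_t}$, which is the lower bound.

For the upper bound we use (C.3): every ball of squared radius $\varrho^2=c\ell_*/\beta_*$ has mass at most $e^{-u-2m}$. Given $x$, the $k-1$ closer points are independent draws from $\mu$ conditioned on $\mathbb B(q,R_k)$. By (7), except with probability $2/m$, this ball has mass at least $e^{-u-m/20}$ and $R_k^2\le C\varrho^2$. Then, except with further probability $ke^{-2m+m/20}\le e^{-m}$, all these points $x_i$ satisfy $|x-x_i|\ge\varrho$.

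Take $q'=q+\gamma(x-q)$ with $0\le\gamma\le1$. Points farther than $x$ from $q$ are also farther from $q'$, because $\mathbb B(q',|x-q'|)\subset\mathbb B(q,R_k)$. For $k_t\le i<k$,
$$|q'-x_i|^2-|q'-x|^2=\gamma|x-x_i|^2-(1-\gamma)(R_k^2-R_i^2)\ge\gamma\varrho^2-2\Delta_nR_k^2 .$$
Since $\gamma=1$ is always admissible, so is $\gamma=\min(1,2\Delta_nR_k^2/\varrho^2)\le C\Delta_n$. ∎

The results have limits. The constants are not optimized and $m\le6\log n$, so the error bounds give no numerical guarantee at current dataset sizes. We do not claim that the rate $\varepsilon$ is optimal. Log-concavity also excludes clusters and near duplicates, which Furon [2020] suspects to cause the failures he observes.

## 7 Conclusion

For log-concave data, the Beta law does not require neighborhoods on which the density is flat. It holds for most queries, in every dimension, once $m$ is large. Its index has order $\ell_*$, which is computed from the covariance spectrum and the dataset size. The same quantity governs attacks on a dataset point and on the query.

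## A Gaussian Bounds for Log-Concave Laws

### A.1 Notation and Cited Results

In Appendices A and B, $\mu$ is any centered log-concave law with covariance $\Sigma$. Let $H$ be the span of the eigenvectors with $\lambda_i\ge1$, let $P$ be the orthogonal projection on $H$, and let $L=H^\perp$. We write $x=(x_H,x_L)$. Define $S=\min(\Sigma,I)$ and $\Gamma=\max(\Sigma,I)$ eigenvalue by eigenvalue, and set
$$h=\dim H,\qquad \sigma=\sum_{\lambda_i<1}\lambda_i,\qquad J=\tfrac12\log\det\Gamma,\qquad m=\operatorname{Tr}S^2\ge h .$$
This $m$ agrees with (2) when $\beta_*=1$. For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Hilbert–Schmidt product and norm.

We use freely that marginals and convolutions of log-concave functions are log-concave (Prékopa). We also use the Gibbs inequality $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu g-\log\mathbb E_\mu e^g$, and the following three facts.

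**(F1) Slicing** [Klartag and Lehec, 2025]. A log-concave probability density on $\mathbb R^p$ with covariance $Q$ is bounded by $C^p(\det Q)^{-1/2}$.

**(F2) Quadratic forms** [Letwin, 2026, Theorems 1.2 and 2.5, after a linear change of variables; see Chen and Klartag, 2026, for $Q=I$]. A centered log-concave law with covariance $Q$ satisfies $\operatorname{Var}|x|^2\le8\operatorname{Tr}Q^2$.

Call the law *regular* if its density is $e^{-V}$ on a bounded open convex set $\Omega$, with $V$ smooth and convex near $\overline\Omega$. In that case there is a bounded field $\tau$ of positive semidefinite matrices with
$$\mathbb E|\tau|^2\le2\operatorname{Tr}Q^2,\qquad \mathbb E\langle x,Z\rangle=\mathbb E\langle\tau,\nabla Z\rangle .$$
Here $\tau=\nabla^2\psi\circ(\nabla\psi)^{-1}$ is the Stein kernel of Fathi [2019], where $\nabla\psi$ pushes $e^{-\psi}$ forward to the law. The identity is integration by parts against $e^{-\psi}$. By cutoff and monotone convergence, it holds for every smooth bounded vector field $Z$ on $\Omega$ for which $\langle\tau,\nabla Z\rangle$ is bounded below.

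Every log-concave law is a limit of regular ones, with convergence of all moments: convolve with a small Gaussian and restrict to a large ball. So any log-concave law with mean $b$ and covariance $Q$ satisfies
$$|\mathbb E\langle x-b,Z\rangle|^2\le2\operatorname{Tr}Q^2\;\mathbb E|\nabla Z|^2, \tag{A.1}$$
whenever $Z$ is smooth on $\mathbb R^d$ and $Z,\nabla Z$ have polynomial growth.

**(F3) Strong log-concavity** [Bakry et al., 2014]. Suppose that a density is $e^{-\beta|x|^2/2}$ times a log-concave function. Then $\operatorname{Var}g\le\beta^{-1}\mathbb E|\nabla g|^2$, and so its covariance is at most $I/\beta$. If $g$ is 1-Lipschitz, then $\mathbb P(g\le\mathbb Eg-y)\le e^{-\beta y^2/2}$.

### A.2 Laplace Transforms

**Lemma A.1.** Let $M\succeq0$, and let $\omega_i$ be the eigenvalues of $M^{1/2}\Sigma M^{1/2}$. For every $z$,
$$\log\mathbb E_\mu e^{-\langle M(x-z),x-z\rangle/2}\le-\frac12\sum_i\log(1+\omega_i)+C\sum_i\min(\omega_i,1)^2 .$$

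*Proof.* Replacing $x$ by $M^{1/2}x$, we may assume $M=I$.

*Step 1.* We show that
$$\mathbb E_\mu e^{-|x-z|^2/2}\le\exp\left(-\tfrac12\operatorname{Tr}\Sigma+\operatorname{Tr}\Sigma^2\right). \tag{A.2}$$
By approximation, let $\mu$ be regular. Let $\nu\propto e^{-|x-z|^2/2}\mu$ and $K=\mathrm{KL}(\nu\|\mu)$. The Brenier map $T$ from $\mu$ to $\nu$ is smooth in $\Omega$, with $\nabla T$ symmetric and positive definite [Caffarelli, 1992]. A change of variables gives $K=\mathbb E_\mu[V(T)-V-\log\det\nabla T]$.

We recall the transport inequality of Cordero-Erausquin [2002]. Let $T_s=(1-s)\mathrm{Id}+sT$. The image of $\mu$ under $T_s$ has nonnegative relative entropy, so the convexity of $V$ gives
$$s\,\mathbb E[V(T)-V]\ge\mathbb E\log\det\nabla T_s .$$
Divide by $s$ and let $s\downarrow0$, using monotone convergence. Since $y-1-\log y\ge(1-y)_+^2/2$, we get
$$K\ge\mathbb E[\operatorname{Tr}(\nabla T-I)-\log\det\nabla T]\ge\tfrac12\mathbb E|(I-\nabla T)_+|^2 .$$

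Because $\tau\succeq0$, we have $\langle\tau,\nabla T-I\rangle\ge-|\tau|\,|(I-\nabla T)_+|$. Therefore
$$\mathbb E|T-z|^2\ge\operatorname{Tr}\Sigma+2\mathbb E\langle x,T-z-x\rangle=\operatorname{Tr}\Sigma+2\mathbb E\langle\tau,\nabla T-I\rangle\ge\operatorname{Tr}\Sigma-4\sqrt{K\operatorname{Tr}\Sigma^2}.$$
Finally, $-\log\mathbb E_\mu e^{-|x-z|^2/2}=K+\frac12\mathbb E|T-z|^2$. Minimizing over $K$ proves (A.2).

*Step 2.* Let $\varphi$ be the density of $\mu$, and $\varphi_H$ its marginal on $H$. The function
$$G(y,z)=\int_L\varphi(y,w)e^{-|w-z|^2/2}\,dw,\qquad (y,z)\in H\times L,$$
is log-concave. Hence $\sqrt{G(y^*,z)G(y,0)}\le G(\frac{y^*+y}2,\frac z2)$. Integrate in $y$ and apply (A.2) to $x_L$:
$$\sqrt{G(y^*,z)}\int_H\sqrt{G(y,0)}\,dy\le2^he^{-\sigma/2+m}.$$
Two applications of Jensen's inequality give
$$\int_H\sqrt{G(y,0)}\,dy\ge(\sup\varphi_H)^{-1/2}\,\mathbb E\,e^{-\mathbb E[|x_L|^2\mid x_H]/4}\ge(\sup\varphi_H)^{-1/2}e^{-\sigma/4}.$$
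By (F1), $\sup\varphi_H\le C^he^{-J}$. So $\sup G\le e^{-J-\sigma/2+Cm}$. Integrating $G(y,z_L)$ against $e^{-|y-z_H|^2/2}$ costs a factor $(2\pi)^{h/2}$. The lemma follows, since $\frac12\sum_i\log(1+\lambda_i)\le J+\sigma/2+h$. ∎

**Lemma A.2.** Let $w$ be either $x-z$ or $(x-x')/\sqrt2$, where $x,x'\sim\mu$ are independent and $z$ is any point. For all $s,s',\Lambda>0$, there are constants $C_{s,s'}$ and $\kappa=\kappa(s,\Lambda)$ such that
$$\mathbb E\,e^{-s|w_L|^2-s'|w_H|^2}\le e^{-J-s\sigma+C_{s,s'}m}, \tag{A.3}$$
$$\mathbb E\,e^{-s|w_L|^2-\kappa\langle Sw,w\rangle}\le e^{-J-s\sigma-\Lambda m}. \tag{A.4}$$

*Proof.* In both cases $w$ is log-concave with covariance $\Sigma$. Apply Lemma A.1 with $M$ diagonal in the eigenbasis of $\Sigma$. Direction $i$ contributes $-\Psi(\omega_i)$, where
$$\Psi(\omega)=\tfrac12\log(1+\omega)-C\min(\omega,1)^2\ge\max\left(\tfrac\omega2-C'\omega^2,\ \tfrac12\log\omega-C\right).$$
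Taking $\omega_i=2s\lambda_i$ on $L$ and $\omega_i=2s'\lambda_i$ on $H$ gives (A.3).

For (A.4), we may replace the quadratic form by a smaller one. Fix $\delta\in(0,1)$ small in terms of $s$ and $\Lambda$, and require $2\kappa\ge1/\delta$.

- If $\lambda_i<\delta$, take $\omega_i=2s\lambda_i+\lambda_i^2/\delta\le(2s+1)\lambda_i$. By the choice of $\delta$, $\Psi(\omega_i)\ge s\lambda_i+\Lambda\lambda_i^2$.
- Otherwise take $\omega_i=2\kappa\lambda_i\min(\lambda_i,1)\ge2\kappa\delta^2\max(\lambda_i,1)$. For $\kappa$ large, $\Psi(\omega_i)\ge\frac12\log_+\lambda_i+s+\Lambda$.

Summing over $i$ gives (A.4). ∎

### A.3 Few Directions Can Collapse

The next lemma counts directions of small variance, in the same spirit as Lemma 4.3 of Brazitikos [2026].

**Lemma A.3.** For all $\Lambda,\gamma>0$ there is $\alpha=\alpha(\Lambda,\gamma)>0$ with the following property. If $\nu$ has covariance $A\preceq I$ and $\mathrm{KL}(\nu\|\mu)\le J+\Lambda m$, then
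$$\operatorname{Tr}(QA)\ge\alpha\big(\operatorname{Tr}(SQ)-\gamma m\big)\qquad\text{for all }0\preceq Q\preceq I .$$

*Proof.* Let $\Pi$ be the spectral projection of $S^{-1/2}AS^{-1/2}$ on $[0,\alpha)$, and let $p$ be its rank. Put $M=S^{-1/2}(P+\Pi/\alpha)S^{-1/2}$. Both $\operatorname{rank}M$ and $\operatorname{Tr}(MA)$ are at most $h+p$. Since $\Gamma^{-1}+P\succeq I$,
$$\det(I+\Sigma M)=\det\Gamma\,\det(\Gamma^{-1}+P+\Pi/\alpha)\ge e^{2J}\alpha^{-p}.$$
Apply the Gibbs inequality and Lemma A.1, with $z$ the mean of $\nu$:
$$J+\Lambda m\ge J+\tfrac p2\log(1/\alpha)-C(h+p).$$
For small $\alpha$ this forces $p\le\gamma m$. The claim follows from $A\succeq\alpha S^{1/2}(I-\Pi)S^{1/2}$ and $S^{1/2}QS^{1/2}\preceq I$. ∎

## B Fluctuations of the Distance under a Gaussian Tilt

In this appendix $m$ exceeds a large absolute constant, and $\varepsilon=\sqrt{\log m/m}$. For $q\in\mathbb R^d$ and $\beta>0$, put
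$$\mathcal E(x)=\tfrac12|x-q|^2,\qquad f(\beta)=-\log\mathbb E_\mu e^{-\beta\mathcal E},\qquad \mu_{\beta,q}=e^{f(\beta)-\beta\mathcal E}\mu .$$
The function $f$ is concave, and $f'(\beta)$ is the mean of $\mathcal E$ under $\mu_{\beta,q}$. Define
$$K_\beta(q)=\mathrm{KL}(\mu_{\beta,q}\|\mu)=f(\beta)-\beta f'(\beta),\qquad v_\beta(q)=\operatorname{Var}_{\mu_{\beta,q}}(\beta\mathcal E)=\beta\,\partial_\beta K_\beta(q).$$
The goal is Proposition B.4, which bounds $v_\beta$ from below on average over every short interval of $\beta$.

### B.1 The Entropy of the Tilt

**Lemma B.1.** Let $q\sim\mu$. For each fixed $\beta>0$, with probability at least $1-C/m$,
$$|f(\beta)-J-\beta\sigma|\le C_\beta m .$$
Consequently, $J-Cm\le K_1\le K_2\le J+Cm$ with probability at least $1-C/m$.

*Proof.* By (A.3), $\mathbb E_qe^{-f(\beta)}\le e^{-J-\beta\sigma+C_\beta m}$. Markov's inequality gives the lower bound on $f$.

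For the upper bound, (F2) shows that, except with probability $16/m$,
$$|q_L|^2\le\sigma+m,\qquad\langle\Sigma^{-1}q_H,q_H\rangle\le2m .$$
The ellipsoid defined by the second inequality contains the ball of radius $\sqrt{2m}$ in $H$, and has $e^J$ times its volume. So it is covered by at most $3^he^J$ such balls. The event above therefore splits into at most $3^he^J$ cells, each contained in a ball of squared radius $\sigma+3m$.

Let $\mathcal A$ be the part of one cell on which $e^{-f(\beta)}\le\zeta$, and suppose $\mu(\mathcal A)>0$. Independent points $x,q$ drawn from $\mu(\cdot\mid\mathcal A)$ satisfy $\mathbb E|x-q|^2\le2(\sigma+3m)$. Jensen's inequality then gives
$$\zeta\ge\mu(\mathcal A)\,\mathbb E\,e^{-\beta|x-q|^2/2}\ge\mu(\mathcal A)e^{-\beta(\sigma+3m)}.$$
Take $\zeta=3^{-h}e^{-J-\beta(\sigma+3m)-m}$. The sets $\mathcal A$ then have total mass at most $e^{-m}$, which proves the upper bound.

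Finally, concavity gives $K_1\ge2f(\frac12)-f(1)$ and $K_2\le2f(2)-f(4)$. ∎

### B.2 Localizing the Query

To obtain concentration in $q$, we condition on a noisy observation, as in stochastic localization [Eldan, 2013]. Let $q\sim\mu$ and $Y=q+G$, with $G$ an independent standard Gaussian vector. The law $\rho_Y$ of $q$ given $Y$ satisfies (F3) with $\beta=1$. In particular, its covariance $Q$ satisfies $Q\preceq I$.

**Lemma B.2.** With probability at least $1-C/m$, we have $\operatorname{Tr}(SQ)\ge cm$ and $\operatorname{Tr}Q^2\le Cm$.

*Proof.* Call a random variable $\xi$ *moderate* if $\|(\xi-Cm)_+\|_2\le C\sqrt m$ for an absolute constant $C$. Such a variable exceeds $(C+1)m$ with probability at most $C^2/m$. The property is preserved by adding two such variables and by conditional expectation. It holds if $\mathbb Ee^\xi\le e^{Cm}$. It also holds if the mean and the variance of $\xi$ are at most $Cm$.

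*A second moment computation.* For $s\in\{1,2\}$, let $Y_s$ be $q$ plus independent Gaussian noise of covariance $I/s$. Let $\gamma=\gamma_H\otimes\gamma_L$ be the density of the noise, and let $p$ be the density of $Y_s$. Let $q'$ be a conditionally independent copy of $q$ given $Y_s$, and put $w=(q-q')/\sqrt2$.

Let $p_0$ be the density of $N(0,P\Sigma+I/s)$, and let $W(y)=\langle(\Sigma+I/s)^{-1}y_H,y_H\rangle$. Then
$$p_0(y)\ge e^{-J-Ch-W(y)/2}\gamma_L(y_L).$$
The variable
$$\xi=\log\frac{p_0}{p}(Y_s)+\frac{W(Y_s)}2+\frac s2\left(|q_L|^2+|q'_L|^2-2\sigma\right)$$
is moderate. Indeed, its first term has exponential moment one, and (F2) applies to the other terms.

The triple $(q,q',Y_s)$ has law $\gamma(y-x)\gamma(y-x')p(y)^{-1}\mu(dx)\mu(dx')\,dy$. Moreover,
$$\int\frac{\gamma(y-x)\gamma(y-x')}{\gamma_L(y_L)}\,dy\le e^{s\langle x_L,x'_L\rangle-s|x_H-x'_H|^2/4}.$$
So for every function $g\ge0$,
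$$\mathbb E[e^{-\xi}g(w)]\le e^{J+s\sigma+Ch}\,\mathbb E\big[e^{-s|w^\circ_L|^2-s|w^\circ_H|^2/2}g(w^\circ)\big], \tag{B.1}$$
where $w^\circ=(x-x')/\sqrt2$ with $x,x'\sim\mu$ independent.

*The first bound.* Take $s=1$ and $g(w)=e^{\Lambda m-\kappa\langle Sw,w\rangle}$, with $\kappa=\kappa(1,\Lambda)$ from (A.4). The right side of (B.1) is at most $e^{Ch}$. So $\Lambda m-\kappa\langle Sw,w\rangle$ is moderate, with a constant that does not depend on $\Lambda$. Its conditional expectation given $Y=Y_1$ is $\Lambda m-\kappa\operatorname{Tr}(SQ)$. This is at most $C_0m$ with probability at least $1-C/m$. Choosing $\Lambda=C_0+1$ gives $\operatorname{Tr}(SQ)\ge m/\kappa$.

*The second bound.* Take $s=2$ and $g(w)=e^{\sigma-|w_L|^2}$. By (A.3), the right side of (B.1) is at most $e^{Cm}$. So $\sigma-|w_L|^2$ is moderate, and hence so is
$$\langle q_L,q'_L\rangle=\tfrac12\left(|q_L|^2+|q'_L|^2-2\sigma\right)+\sigma-|w_L|^2 .$$

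Realize $Y_2$ as $(Y+Y')/2$, where $Y'=q+G'$ has fresh standard noise. This average is a sufficient statistic, so $q'$ can be drawn from the law of $q$ given $(Y,Y')$. Put $\hat q=\mathbb E[q\mid Y,Y']$. Then
$$\mathbb E[\langle q_L,q'_L\rangle\mid Y]=\mathbb E[|\hat q_L|^2\mid Y].$$
Given $Y$, the estimator $\hat q$ is at least as accurate, in every direction, as the best affine function of $Y'$. Therefore
$$Q^2/2\preceq Q^2(I+Q)^{-1}\preceq\operatorname{Cov}(\hat q\mid Y)\preceq I .$$
Taking traces over $H$ and $L$ gives $\frac12\operatorname{Tr}Q^2\le h+\mathbb E[\langle q_L,q'_L\rangle\mid Y]$. The right side is moderate. ∎

### B.3 The Main Inequality

Let $a(q)$ and $A(q)\preceq I$ be the mean and the covariance of $\mu_{1,q}$.

**Lemma B.3.** Let $\rho$ be any log-concave law for $q$, with covariance $Q$. Put
$$N=\operatorname{Tr}Q^2,\qquad T=\mathbb E_\rho\operatorname{Tr}(QA),\qquad \bar v=\mathbb E_\rho v_1 .$$
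There is $D\ge0$ such that
$$T\le D+\sqrt{8ND},\qquad D^2\le\bar v\,(32N+4D).$$
In particular, $T\ge cm$ and $N\le Cm$ imply $\bar v\ge c'm$, where $c'>0$ depends only on $c$ and $C$.

*Proof.* Write $[\,\cdot\,]$ for expectation under $\mu_{1,q}$. Put $y=x-a$, $\mathcal E^\circ=\mathcal E-[\mathcal E]$ and $g(q)=[\mathcal E^\circ y]$. For any function $\phi(x,q)$, we have $\nabla_q[\phi]=[\nabla_q\phi]+[\phi\,y]$. This gives
$$\nabla a=A,\qquad\partial_zA=[\langle z,y\rangle\,y\otimes y],\qquad\nabla g=[\mathcal E^\circ y\otimes y]-A .$$
All these fields are smooth and have polynomial growth in $q$.

By (F3), $\operatorname{Var}\langle My,y\rangle\le4|M|^2$ for every symmetric $M$. By duality, every $\phi$ with $[\phi]=0$ satisfies
$$|[\phi\,y\otimes y]|^2\le4[\phi^2]. \tag{B.2}$$

Now let $z=q-\mathbb E_\rho q$, and define
$$D=\mathbb E_\rho\langle z,a\rangle,\qquad D'=\mathbb E_\rho\langle Az,z\rangle .$$
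We apply (A.1) under $\rho$ to three vector fields.

*First field: $Z=a-\bar Aq$, where $\bar A=\mathbb E_\rho A$.* Integrating (B.2) along a segment and using Cauchy–Schwarz gives
$$|A(q)-A(q')|^2\le4\langle a(q)-a(q'),q-q'\rangle .$$
Average over independent $q,q'\sim\rho$. This gives $\mathbb E_\rho|A-\bar A|^2\le4D$, and in particular $D\ge0$. Since $\mathbb E_\rho\langle z,Z\rangle=D-T$, inequality (A.1) yields $|D-T|\le\sqrt{8ND}$.

*Second field: $Z=Az-a$.* Its Jacobian is $[\langle z,y\rangle y\otimes y]$, which has squared norm at most $4\langle Az,z\rangle$. Hence $D'-D\le\sqrt{8ND'}$, and so $D'\le2D+8N$.

*Third field: $Z=a+g$.* The two copies of $A$ cancel in its Jacobian, so $|\nabla Z|^2\le4v_1$. Cauchy–Schwarz also gives $\langle z,g\rangle^2\le v_1\langle Az,z\rangle$. Therefore
$$D\le\sqrt{8N\bar v}+\sqrt{D'\bar v}.$$
Squaring and inserting the bound on $D'$ completes the proof. ∎

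### B.4 From the Average to Most Queries

**Proposition B.4.** With probability at least $1-C/m$ over $q\sim\mu$,
$$K_{\beta'}-K_\beta\ge cm\left(\log\frac{\beta'}\beta-C\varepsilon\right)\qquad\text{for all }1\le\beta<\beta'\le2 .$$

*Proof.* Let $\mathcal G=\{q:K_2(q)\le J+Cm\}$, with the constant of Lemma B.1. Call $Y$ *good* if the conclusions of Lemma B.2 hold and $\rho_Y(\mathcal G)\ge1/2$. By these two lemmas and Markov's inequality, $Y$ is good with probability at least $1-C/m$.

Fix a good $Y$ and $\beta\in[1,2]$. For $q\in\mathcal G$, apply Lemma A.3 to $\nu=\mu_{\beta,q}$, with $\gamma$ equal to half the constant $c$ of Lemma B.2. It gives $\operatorname{Tr}(Q\operatorname{Cov}\mu_{\beta,q})\ge cm$. Outside $\mathcal G$ this trace is nonnegative. A dilation by $\sqrt\beta$ reduces to the case $\beta=1$ and changes covariances by a factor of at most 2. So Lemma B.3 gives
$$\mathbb E_{\rho_Y}v_\beta\ge2c_1m\qquad(1\le\beta\le2), \tag{B.3}$$
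for an absolute constant $c_1>0$.

Next, differentiation gives $\nabla_qK_\beta=-\beta^2\operatorname{Cov}_{\mu_{\beta,q}}(\mathcal E,x)$. By (F3),
$$|\nabla_qK_\beta|\le\sqrt{\beta v_\beta}\le\sqrt{2v_\beta}. \tag{B.4}$$

Cut $[0,\log2]$ into equal intervals of length $\delta\in[C_1\varepsilon,2C_1\varepsilon]$, where $C_1$ is a large absolute constant. On one such interval $\mathcal I=[s_0,s_0+\delta]$, put $\chi(s)=\sin(\pi(s-s_0)/\delta)$ and
$$\Phi(q)=\frac1\delta\int_{\mathcal I}\chi^2\,v_{e^s}(q)\,ds=-\frac2\delta\int_{\mathcal I}\chi\chi'\,K_{e^s}(q)\,ds .$$
The second expression, (B.4) and Cauchy–Schwarz give $|\nabla\Phi|\le(2\sqrt2\pi/\delta)\sqrt\Phi$. Thus $\sqrt\Phi$ is $(5/\delta)$-Lipschitz on $\mathbb R^d$.

Under $\rho_Y$, (B.3) gives $\mathbb E\Phi\ge c_1m$, and (F3) gives $\operatorname{Var}\sqrt\Phi\le25/\delta^2\le c_1m/2$. So $\mathbb E\sqrt\Phi\ge\sqrt{c_1m/2}$. By the concentration inequality in (F3),
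$$\rho_Y(\Phi\le c_1m/8)\le e^{-c_1m\delta^2/400}\le m^{-2}.$$

There are at most $m$ intervals. Take a union bound and average over $Y$. With probability at least $1-C/m$, the function $s\mapsto K_{e^s}$ increases by at least $\delta\Phi\ge c_1m\delta/8$ across every interval. This function is nondecreasing, and $[\log\beta,\log\beta']$ is a union of whole intervals up to a length $2\delta$. The claim follows. ∎

## C Proof of Theorem 4.1

Center $\mu$ and rescale it so that $\beta_*=1$. Then $\ell_*=\sigma+h$ and $u\le J+m/4$.

### C.1 From Tilts to Balls

Let $\tilde F(y)=\mu(\mathcal E\le y)$, which is log-concave. For a depth $t$, put $y_t=r(t)^2/2$, and let $\theta(t)$ be the right derivative of $\log\tilde F$ at $y_t$. Then $\theta$ is nondecreasing in $t$, and
$$\ell_q(t)=\theta(t)\,r(t)^2 .$$

**Lemma C.1.** Let $\theta=\theta(t)$ and $0<\eta\le1$.

(a) If $\beta\le\theta e^{-\eta}$, then $K_\beta\le t+2/\eta$ and $y_t\le f'(\beta)+2/(\beta\eta)$.

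(b) If $\beta\ge\theta e^{\eta}$, then $K_\beta\ge t-4/\eta$.

*Proof.* Under $\mu_{\beta,q}$, let $\mathcal E'=\mathcal E+E/\beta$, where $E$ is an independent standard exponential variable. The density of $\mathcal E'$ is proportional to $\tilde F(y)e^{-\beta y}$. Its logarithmic slope is at least $\theta-\beta$ to the left of $y_t$, and at most $\theta-\beta$ to the right.

(a) Comparison with an exponential law gives $\mathbb E(y_t-\mathcal E')_+\le1/(\theta-\beta)$. Since $\mathbb E\mathcal E'=f'(\beta)+1/\beta$,
$$\beta\big(y_t-f'(\beta)\big)\le\frac\theta{\theta-\beta}\le\frac2\eta .$$
Restricting the integral that defines $f$ to $\{\mathcal E\le y_t\}$ gives $f(\beta)\le t+\beta y_t$. Hence $K_\beta=f-\beta f'\le t+2/\eta$.

(b) Put $b=\beta/(\beta-\theta)\le2/\eta$. The same comparison shows that $\beta(\mathcal E-y_t)_+$ has mean at most $b$ under $\mu_{\beta,q}$. Under $\mu$,
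$$\mathbb E_\mu e^{-\beta(\mathcal E-y_t)_+}=\beta\int_0^\infty\tilde F(y_t+y)e^{-\beta y}\,dy\le be^{-t}.$$
The Gibbs inequality gives $K_\beta\ge t-b-\log b\ge t-4/\eta$. ∎

### C.2 The Order of the Slope

Let $m(\beta)$ and $J(\beta)$ be the values of $m$ and $J$ for the law of $\sqrt\beta\,x$. Then $m(\beta)$ lies between $m$ and $\beta^2m$.

Fix a large absolute integer $j_0$, and put $\beta_\pm=2^{\pm j_0}$. Apply Lemma B.1 and Proposition B.4 to the laws of $2^{j/2}x$, for $|j|\le j_0+2$. Also apply Lemma B.1 to $\mu$ at the two values $\beta_-/16$ and $\beta_-/32$. Let $\mathcal Q$ be the set of queries in the support of $\mu$ for which all these conclusions hold. Then $\mu(\mathcal Q)\ge1-C/m$. From now on, $q\in\mathcal Q$.

For a small enough absolute $\beta$, every $\lambda>0$ satisfies
$$\tfrac12\log_+(\beta\lambda)+C\min(\beta\lambda,1)^2\le\tfrac14\log(1+\lambda^2)-\tfrac1{10}\min(\lambda,1)^2 .$$
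Indeed, if $\lambda\le\beta^{-1/2}$, the left side is at most $C\beta\min(\lambda,1)^2$, while the right side is at least $(\frac{\log2}4-\frac1{10})\min(\lambda,1)^2$. Otherwise $\frac12\log\lambda-\frac12\log_+(\beta\lambda)\ge\frac14\log(1/\beta)\ge C+1$.

Summing over the eigenvalues, we get for large $j_0$
$$K_{\beta_-}\le J(\beta_-)+Cm(\beta_-)\le u-m/10 .$$
Adding the increments given by Proposition B.4, we also get
$$K_{\beta_+}\ge K_1+cj_0m\ge J-Cm+cj_0m\ge u+m .$$
The constants $c,C$ in these two displays do not depend on $j_0$, so such a $j_0$ exists.

Let $|t-u|\le m/20$. For large $m$, we have $K_{\beta_-}<t-4$ and $K_{\beta_+}>t+2$. Lemma C.1 with $\eta=1$ then gives
$$\beta_-/4\le\theta(t)\le4\beta_+ . \tag{C.1}$$

### C.3 The Variation of the Slope

By adding over a bounded number of dyadic intervals, the inequality of Proposition B.4 extends to the whole range (C.1), with new constants.

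Let $t<t'$ lie within $m/20$ of $u$, with slopes $\theta\le\theta'$. If $\log(\theta'/\theta)>2\varepsilon$, Lemma C.1 with $\eta=\varepsilon$ gives
$$cm\left(\log\frac{\theta'}\theta-C\varepsilon\right)\le K_{\theta'e^{-\varepsilon}}-K_{\theta e^{\varepsilon}}\le t'-t+\frac6\varepsilon .$$
Since $1/(m\varepsilon)\le\varepsilon$, we obtain in all cases
$$0\le\log\frac{\theta(t')}{\theta(t)}\le C\left(\varepsilon+\frac{t'-t}m\right). \tag{C.2}$$

### C.4 The Radius

Apply (A.4) with $s=\Lambda=4$ and $w=x-z$. Its right side is at most $e^{-u-3\ell_*}$, and its quadratic form is at most $(4+\kappa)|w|^2$. With $\varrho^2=\ell_*/(4+\kappa)$, Markov's inequality gives
$$\sup_z\mu(\mathbb B(z,\varrho))\le e^{-u-2\ell_*}\le e^{-u-2m}. \tag{C.3}$$
Hence $r(t)\ge\varrho$ whenever $|t-u|\le m/20$.

For the upper bound, take $\beta=\beta_-/16$, which is at most $\theta(t)/4$ by (C.1). Lemma C.1(a), the concavity of $f$ and Lemma B.1 give
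$$\frac{r(t)^2}2\le f'(\beta)+\frac2\beta\le\frac2\beta\big(f(\beta)-f(\beta/2)+1\big)\le\sigma+Cm\le C\ell_* .$$

Thus $r(t)^2\asymp\ell_*$. Together with (C.1) and $\ell_q=\theta r^2$, this proves (5). By (4), it follows that $|\log(r(t)/r(u))|\le C|t-u|/\ell_*\le C|t-u|/m$. Combining this with (C.2) proves (6). ∎
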